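# Nearly Tight Lower Bounds for Non-Adaptive Hamiltonian Learning with Static Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static single-qubit fields suffice to learn a lattice Hamiltonian at the Heisenberg limit up to polylogarithmic factors. We determine these factors for non-adaptive protocols that use product inputs and single-qubit measurements with a small constant readout error. Consider $n\ge\log^{2d}(1/\varepsilon)$ qubits in $d$ dimensions, precision $\varepsilon$, and failure probability $\delta\le1/10$. Up to powers of $\log\log(1/\varepsilon)$, the optimal total evolution time with fields of polylogarithmic strength is $\log^d(1/\varepsilon)\log(n/\delta)/\varepsilon$. To the same accuracy, for $d\ge2$, the weakest field that permits a polylogarithmic overhead has strength $\log^{d/2}(1/\varepsilon)$. Even with entangled inputs and ideal joint measurements, non-adaptive protocols with polylogarithmic fields pay an overhead of nearly $\log^{d/2}(1/\varepsilon)$. The lower bounds hold for nearest-neighbor Hamiltonians and assume nothing about thermalization. They come from a random Hamiltonian whose evolution, under any fixed choice of fields, approximates a diagonal unitary 2-design after a time nearly exponential in its diameter, rather than its volume.

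## 1 Introduction

We study the cost of learning a many-body Hamiltonian when the only control during the evolution is a static field on each qubit. Without control, precision $\varepsilon$ can require total evolution time $\Omega(1/\varepsilon^2)$ [3, 5]. Rapid single-qubit pulses reduce this to $O(\log(n/\delta)/\varepsilon)$, but their rate grows polynomially with $1/\varepsilon$ [2].

Shin, Lee, Marvian and Tong [1] recently replaced the pulses by static fields, using the prethermalization theory of [7]. Throughout, write

$$\ell=\log(1/\varepsilon).$$

Their protocol has total evolution time $O(\ell^d\log^2(n/\delta)/\varepsilon)$ and field strength $O(\max\{\ell^d,\ell\log^3\ell\})$. Both powers $\ell^d$ enter as the volume of a ball that shields the measured qubit. For a fixed number of qubits, neither is needed [4]. This raises a question:

> *Is the volume of the shielding ball a cost of one protocol, or a cost of static control?*

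We show that it is a cost of static control, for protocols with the resources used in [1]. The factor $\ell^d$ in the time cannot be reduced beyond powers of $\log\ell$. The factor $\ell^d$ in the field can be reduced to its square root, and essentially no further.

### 1.1 Problem setup

Let $\Lambda\subset\mathbb Z^d$ be a cube of $n$ qubits, with $d$ fixed. The unknown Hamiltonian is $H(\lambda)=\sum_a\lambda_aP_a$ with $\|\lambda\|_\infty\le1$. In the lower bounds, $P_a$ ranges over the one-qubit and nearest-neighbor two-qubit Pauli operators. For every such $\lambda$, a protocol must output $\widehat\lambda$ with $\|\widehat\lambda-\lambda\|_\infty\le\varepsilon$, with probability at least $1-\delta$. We take $\delta\le1/10$.

A **static protocol** of strength $\nu\ge1$ is non-adaptive: it fixes a finite, possibly random, list of independent experiments in advance. Each experiment

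- prepares a state $\Psi$, which may be entangled and include ancillas;
- evolves it for a time $t$ under $H(\lambda)+h$, where $h=\sum_xh_x$ is a sum of single-qubit terms with $\|h_x\|\le\nu$;
- ends with an arbitrary measurement with finitely many outcomes.

The times sum to at most $T$. Classical processing is unrestricted. Mixed inputs count as randomization, so $\Psi$ is pure.

A **noisy product protocol** is a static protocol with product inputs and single-qubit measurements, in which each qubit is independently depolarized with a fixed probability $p\in(0,1)$ just before readout. It may measure every qubit, in any basis. The protocol of [1] is of this kind for small $p$ [1, Remark 1.2]. Constants $c,C>0$ may depend on $d$ and $p$.

### 1.2 Main results

**Theorem 1.1 (Evolution time).** *Let $R=\ell/(\log(2\nu)+\log^2\ell)$. Suppose $R\ge C$ and $n\ge\ell^{2d}$. Every noisy product protocol satisfies*

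$$T\ge c\,\frac{R^d}{\log R}\,\frac{\log(n/\delta)}{\varepsilon}.$$

*Every static protocol satisfies $T\ge cR^{d/2}/\varepsilon$.*

In particular, a noisy product protocol needs $\nu\ge\varepsilon^{-c}$ to match the time $O(\log(n/\delta)/\varepsilon)$ achieved with pulses.

**Theorem 1.2 (Field strength).** *Consider a noisy product protocol with $n\ge\ell^{2d}$ and $\varepsilon$ sufficiently small.*

1. *If $T\le\ell^a\log(n/\delta)/\varepsilon$ for a constant $a>0$, then $\nu\ge c_a\,\ell^{d/2}/(\log\ell)^{d+1/2}$.*
2. *If $\nu$ is a constant, then $T\ge\exp\big(c_\nu\ell^{d/(d+1)}\big)\log(n/\delta)/\varepsilon$.*

Three elementary changes to the protocol of [1] and its analysis nearly meet these bounds.

**Theorem 1.3 (Upper bound).** *Fix $d$, the interaction weight $q$, and the range $r_0$, and let $p\le1/20$. For every $n$ and all small $\varepsilon$, a noisy product protocol learns every Hamiltonian of this class with*

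$$\nu=O\big(\max\{\ell^{d/2},\ell\log^3\ell\}\big),\qquad T=O\big(\ell^d\log(n/\delta)/\varepsilon\big).$$

### 1.3 Comparison with previous works

| Result | Overhead $\varepsilon T$ | Field strength |
|---|---|---|
| Lower bound of [4] | $\Omega(1/(\nu+\varepsilon))$ | $\Omega(1)$ |
| Protocol of [1] | $O(\ell^d\log^2(n/\delta))$ | $\widetilde O(\ell^d)$ |
| Lower bounds here | $\widetilde\Omega(\ell^d\log(n/\delta))$ | $\widetilde\Omega(\ell^{d/2})$ |
| Protocol here | $O(\ell^d\log(n/\delta))$ | $\widetilde O(\ell^{\max(1,d/2)})$ |

*Table 1. Tildes hide powers of $\log\ell$. The third row concerns noisy product protocols with $n\ge\ell^{2d}$. Its time bound assumes polylogarithmic fields, and its field bound assumes polylogarithmic overhead.*

The closest lower bound is due to Brahmachari, Zhu, Marvian and Tong [4]. It allows adaptivity, but concerns one qubit and only forces $\nu=\Omega(1)$. The $\Omega(1/\varepsilon^2)$ bounds of [3, 5] concern evolution with no control, and the bound of [6] concerns the dependence on sparsity. We know of no earlier bound that forces the static field, or the overhead $\varepsilon T$, to diverge with the precision for this class.

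Several ideas below are borrowed. Dephasing of a probe by distant localized spins is a known physical mechanism [8]. Non-degenerate energy gaps are the standard route to equilibration [11], and random diagonal unitaries are a standard tool for designs [12]. Our scale-by-scale diagonalization is in the spirit of [9, 10], but uses none of their theorems. Requiring a gap only among states reached at low order also appears in [6].

### 1.4 Outlook

Three gaps remain. We prove nothing about adaptive protocols. For $d=1$, our bounds place the required field between $\ell^{1/2}$ and $\ell$, up to powers of $\log\ell$. With ideal readout, they place the overhead between $\ell^{d/2}$ and $\ell^d$, and give no field threshold. Our bounds are also worst-case: the hard Hamiltonians depend on $\varepsilon$ and contain very weak bonds.

## 2 Technical overview

An effective coupling across $L$ sites can be as large as $e^{-\widetilde O(L)}$. An experiment of duration $1/\varepsilon$ can therefore entangle a qubit with $V\approx\ell^d$ others. Readout noise erases a fraction of those qubits. Each erased qubit that was not in an eigenstate removes part of the signal.

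This forces a choice. If many of the $V$ qubits start in superposition, the signal vanishes. If only $O(\log V)$ do, the experiment probes only that many coefficients, which costs a factor of nearly $V$ in time. Moreover, the unknown one-body terms tilt each eigenbasis by about $1/\nu$. A superposition weight $V/\nu^2$ is thus unavoidable, which forces $\nu^2\gtrsim V/\log V$.

The difficulty is to prove that the effective couplings are *large enough*, whatever fields are applied. Direct perturbation theory faces level spacings of order $2^{-V}$, far below $\varepsilon$. We instead arrange the qubits in a tree of chains with depth $d$. Each chain has only $2^L$ levels, and a hierarchy of bond strengths lets us diagonalize it exactly. Any two chains are joined by at most $2d-2$ weak links. The links therefore need only constant-order perturbation theory, in which every denominator is at least $e^{-\widetilde O(L)}$.

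Finally, we add Gaussian noise of size $\varepsilon^{2/3}$ to the coefficients. It randomizes the phases of the eigenstates. A counting argument on the tree shows that their second moments are close to those of independent phases.

## 3 Preliminaries

For a simple eigenvalue $E$ of $G$, write $\partial_XE$ for its derivative along $G+zX$ at $z=0$. A *probe* is a Hermitian operator of norm at most one, supported on a site or an edge. Suppose $G=G^1+G^2$ acts on two disjoint sets of qubits, supporting $A$ and $B$ respectively. First-order perturbation theory gives

$$\partial_{A\otimes B}E=\partial_AE^1\,\partial_BE^2.\tag{3.1}$$

This persists when $G^1$ and $G^2$ are perturbed, so it may be differentiated.

**Lemma 3.1 (Analytic perturbation theory [13]).** *Let $E$ be a simple eigenvalue of a Hermitian $G$, with unit eigenvector $\psi$, at distance at least $\gamma$ from the other eigenvalues. For complex $W$ with $\|W\|\le\gamma/4$, the pair continues analytically to an eigenpair of $G+W$ with $\langle\psi|\psi(W)\rangle=1$. Moreover, $|E(W)-E|\le\|W\|$ and $\|\psi(W)-\psi\|\le2\|W\|/\gamma$.*

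**Lemma 3.2 (Remez inequality of Brudnyi and Ganzburg [14]).** *Let $f\ne0$ be a real polynomial of degree at most $N$ on a convex body in $\mathbb R^k$. A uniformly random point satisfies $|f|\le\beta^N\sup|f|$ with probability at most $4k\beta$.*

Call two unit vectors *distinguishable* if the expectations of some one-qubit Pauli operator in them differ by at least 1. The next lemma is a Wegner-type estimate [15], proved in Appendix A.

**Lemma 3.3.** *Let $G=G'+\sum_xH_x$ act on $w$ qubits. Here $G'$ is a fixed Hermitian matrix, and the one-qubit terms $H_x$ have independent Pauli coefficients, uniform in $[-\frac12,\frac12]$. The probability that $G$ has two distinguishable eigenvectors with eigenvalues within $\gamma$ is at most $6w4^w\gamma$.*

For distributions $\pi,\pi'$, define the affinity $\mathrm{BC}=\sum\sqrt{\pi\pi'}$ and the Hellinger distance $\varrho$ by $\varrho^2=2(1-\mathrm{BC})$. We use these standard facts:

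- Over independent experiments, $\mathrm{BC}$ is multiplicative and $\varrho^2$ is subadditive.
- $\varrho^2\le\|\pi-\pi'\|_1$. If one measurement is applied to pure states $\Psi$ and $\Psi'$, then $\varrho\le\|\Psi-\Psi'\|$.
- A sample from $\pi$ or $\pi'$, chosen by a fair bit, carries at most $\varrho^2$ nats about the bit. Every guess of the bit errs with probability at least $\mathrm{BC}^2/4$.

## 4 The hard ensemble

### 4.1 Parameters and geometry

Let $L=2^m$ exceed a large constant depending on $d$, and put $V=L+L^2+\dots+L^d$. Choose $s\ge2\log V$ and set $\eta=e^{-s}\le V^{-2}$. We assume

$$\ell\ge C_d\,\mathcal S,\qquad \mathcal S:=L\big(\log(2\nu)+s+\log^2L\big).\tag{4.1}$$

Constants in $e^{O(\mathcal S)}$ depend on $d$ but not on $C_d$. We choose $C_d$ last, so that each such factor is below any fixed power of $1/\varepsilon$ that we need. Note that $V$, $2^L$ and $1/\eta$ are $e^{O(\mathcal S)}$.

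For $1\le j\le d$, a *chain of rank $j$* is a set

$$\{(0,\dots,0,x_j,x_{j+1},\dots,x_d):1\le x_j\le L\},$$

with $x_{j+1},\dots,x_d\in\{1,\dots,L\}$ fixed. For $j\ge2$, each site of such a chain is adjacent to the first site of one chain of rank $j-1$. We call that chain a *child* and the joining edge a *link of rank $j$*. The chains and links form a tree $\mathcal T\subset[0,L]^d$ with $V$ sites. Let $\mathcal T_c$ consist of a chain $c$ and its descendants.

Within a chain, a *block of level $k$* is a dyadic interval of $2^k$ sites. The edge between its halves has level $k$ and strength $g_k$, where

$$\gamma_k=e^{-10(s+2^k)},\qquad r_k=8+\min\{k^2,m\},\qquad g_k=\gamma_k^{r_k}.$$

A link of rank $j$ has strength $\varepsilon^{\alpha_j}$, where $\alpha_j=(2d)^{j-d-1}/20$ for $2\le j\le d+1$. Set $k_*=2/\alpha_2$, an integer depending only on $d$.

### 4.2 The random Hamiltonian

Draw the following independently.

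- On each site of $\mathcal T$, a term $H_x$ as in Lemma 3.3.
- On each edge of $\mathcal T$, a matrix $W_e$, uniform in the operator-norm unit ball of Hermitian $4\times4$ matrices.
- For each of the at most $12V$ Pauli operators $P_a$ on a site or edge of $\mathcal T$, a standard Gaussian $u_a$.

Let $W_{\rm chain}$ and $W_{\rm link}$ be the sums of the $W_e$ over chain edges and over links, each multiplied by its strength. Put $U=\varepsilon^{2/3}\sum_au_aP_a$. For $b\in\{0,1\}^V$, define

$$H^b=\sum_xH_x+W_{\rm chain}+W_{\rm link}+U+Z^b,\qquad Z^b=3\varepsilon\sum_xb_xZ_x.$$

Identity components only contribute a global phase. Qubits outside $\mathcal T$ evolve in a known way, and we treat them as ancillas.

By Markov's inequality, the event $\mathcal U=\{\|U\|\le\varepsilon^{3/5}/2\}$ has probability at least $1-\eta$. On $\mathcal U$, we have $\|U+Z^b\|\le\varepsilon^{3/5}$, and all coefficients of $H^b$ lie in $[-1,1]$. Given $H^0$, an $\varepsilon$-accurate estimate of $H^b$ determines $b$.

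### 4.3 Diagonalizing the chains

Fix the control field $h$. Let $|\sigma\rangle$, for $\sigma\in\{0,1\}^V$, be the product eigenbasis of $\sum_x(H_x+h_x)$. Put $G_0=\sum_x(H_x+h_x)+W_{\rm chain}$.

A quadruple of labels $(\sigma,\tau,\sigma',\tau')$ is *trivial* if $\{\sigma,\tau\}=\{\sigma',\tau'\}$ as multisets.

**Definition 4.1.** A block whose eigenvalues $E_\sigma$ are simple and labeled by bit strings is *$\xi$-generic* if the following hold.

- **(G1)** For all $\sigma\ne\tau$ and every site $y$, some probe $X$ on $y$ has $|\partial_X(E_\sigma-E_\tau)|\ge\xi$.
- **(G2)** For every $\sigma$ and all sites $y,y'$, possibly equal, some probes $X$ on $y$ and $X'$ on $y'$ have $|\partial_X\partial_{X'}E_\sigma|\ge\xi$.
- **(G3)** For every nontrivial quadruple, some probe $X$ in the block has $|\partial_X(E_\sigma+E_\tau-E_{\sigma'}-E_{\tau'})|\ge\xi$.

**Lemma 4.2.** *There are $\xi,\gamma\in[e^{-O(\mathcal S)},1]$ and an event $\mathcal G$ of probability at least $1-\eta$, determined by $h$, the $H_x$ and $W_{\rm chain}$, on which:*

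1. *$G_0$ has simple eigenvalues $E_\sigma$, with eigenvectors $\psi_\sigma=Y|\sigma\rangle$. The unitary $Y$ is a product over chains, and $\|Y-I\|\le\eta$.*
2. *Every chain is $\xi$-generic.*
3. *$|E_\sigma-E_\tau|\ge\gamma$ whenever $\sigma\ne\tau$ differ on at most $2k_*$ chains.*

The proof is in Appendix B.

## 5 Random phases at long times

Write $\mathbb E'$ for the average over the links and the Gaussians only. Let $\Pi_\sigma=|\sigma\rangle\langle\sigma|$, and let $\overline Z_x=\sum_\sigma\Pi_\sigma Z_x\Pi_\sigma$, which is a single-qubit operator. The next proposition is the main technical result. It is proved in Appendix C.

**Proposition 5.1 (Approximate diagonal 2-design).** *Suppose $\theta:=\varepsilon t\in[\eta,1/\eta]$. On $\mathcal G$, there are unitaries $D_b=\sum_\sigma e^{-i\phi^b_\sigma}\Pi_\sigma$ with these properties.*

1. *On $\mathcal U$, $\|e^{-it(H^b+h)}-D_b\|\le3\eta$.*
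2. *If $b$ has a single 1, at $x$, then $\|D_b-D_0e^{-3i\theta\overline Z_x}\|\le9\eta\theta$.*
3. *For all $b,\sigma,\tau$, summing over the $(\sigma',\tau')$ that give a nontrivial quadruple,*
$$\sum_{\sigma',\tau'}\Big|\mathbb E'e^{i(\phi^b_\sigma+\phi^b_\tau-\phi^b_{\sigma'}-\phi^b_{\tau'})}\Big|\le\eta^2.$$

Fix an input $\Psi$ and a measurement $\{M_y\}$. Let $\pi_b$ be the true outcome distribution, and let $\widetilde\pi_b$ be the one obtained from $D_b\Psi$. Define

$$\Gamma^y_{\sigma\tau}=\langle\Psi|\Pi_\sigma M_y\Pi_\tau|\Psi\rangle,\qquad\overline\pi(y)=\sum_\sigma\Gamma^y_{\sigma\sigma}.$$

Each matrix $\Gamma^y$ is positive semidefinite. It does not depend on $b$, the links, or the Gaussians.

**Corollary 5.2.** *Under the hypotheses of Proposition 5.1,*

$$\mathbb E'\big(\widetilde\pi_b(y)-\overline\pi(y)\big)^2\le\sum_{\sigma,\tau}|\Gamma^y_{\sigma\tau}|^2+\eta^2\overline\pi(y)^2\le(1+\eta^2)\,\overline\pi(y)^2.$$

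*Proof.* Drop the superscripts. The square equals

$$\sum_{\sigma\ne\sigma',\ \tau\ne\tau'}\Gamma_{\sigma\sigma'}\Gamma_{\tau\tau'}\,e^{i(\phi_\sigma+\phi_\tau-\phi_{\sigma'}-\phi_{\tau'})}.$$

The trivial quadruples in this sum have $(\sigma',\tau')=(\tau,\sigma)$, and contribute at most $\sum|\Gamma_{\sigma\tau}|^2$. For the others, positivity gives

$$|\Gamma_{\sigma\sigma'}\Gamma_{\tau\tau'}|\le\tfrac12(\Gamma_{\sigma\sigma}\Gamma_{\tau\tau}+\Gamma_{\sigma'\sigma'}\Gamma_{\tau'\tau'}).$$

By symmetry and property 3, they contribute at most $\eta^2\overline\pi(y)^2$. The last inequality uses $|\Gamma_{\sigma\tau}|^2\le\Gamma_{\sigma\sigma}\Gamma_{\tau\tau}$. ∎

## 6 Lower bounds

### 6.1 One noisy product experiment

We reveal to the learner the set $S$ of depolarized qubits, which can only help. An outcome now consists of $S$ and the results on the other qubits.

Let $q_x(0),q_x(1)$ be the populations of the input qubit $x$ in the eigenbasis of $H_x+h_x$. Set

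$$\mu_x=2q_x(0)q_x(1),\qquad\mu=\sum_x\mu_x.$$

Let $\mathrm{BC}_x$ and $\varrho_x$ compare the outcome distributions on $\mathcal T$ under $H^0$ and $H^0+3\varepsilon Z_x$.

**Lemma 6.1.** *For every noisy product experiment, of any duration $t$,*

$$\frac1V\sum_x\mathbb E\log\frac1{\mathrm{BC}_x}\le C\varepsilon t\,\omega,\qquad\omega:=\min\Big\{\frac{\log V}{V},\ \sqrt\eta+e^{-pV/(400\nu^2)}\Big\}.$$

*Proof.* Put $\theta=\varepsilon t$.

**Step 1: exceptional cases.** Duhamel's formula gives $\varrho_x\le3\theta$. Also $\mathrm{BC}_x\ge p^V$, because all $V$ qubits may be depolarized. Using the first bound for $\theta\le1/3$ and the second otherwise,

$$\log(1/\mathrm{BC}_x)\le CV\min\{1,\theta^2\}.$$

If $\theta\notin[\eta,1/(10\eta)]$, this is at most $CV\eta\theta\le C\sqrt\eta\,\theta$. The complement of $\mathcal G\cap\mathcal U$ has probability at most $2\eta$, so it also contributes at most $C\sqrt\eta\,\theta$. From now on, assume $\theta\in[\eta,1/(10\eta)]$ and work on $\mathcal G\cap\mathcal U$.

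**Step 2: the response of one qubit.** By properties 1 and 2, the two output states differ by the single-qubit unitary $e^{-3i\theta\overline Z_x}$, up to a norm error $e_0=6\eta+9\eta\theta\le1$. Given any $S\ni x$, the affinity is therefore at least $1/2$. Hence $\mathrm{BC}_x\ge p/2$, and

$$\log(1/\mathrm{BC}_x)\le(1-\mathrm{BC}_x)/\mathrm{BC}_x\le\varrho_x^2/p.$$

Up to a phase, this unitary moves the input by at most $\sqrt{\mu_x}\min\{2,6\theta\}$. Since $e_0^2\le C\eta\theta$,

$$\varrho_x^2\le C\theta(\mu_x+\eta).\tag{6.1}$$

**Step 3: dephasing by the erased qubits.** For an outcome $y$ with erased set $S$, the operator $M_y$ acts as the identity on $S$. So $\Gamma^y$ has a diagonal tensor factor $\mathrm{diag}(q_z)$ for each $z\in S$, and

$$\sum_{\sigma,\tau}|\Gamma^y_{\sigma\tau}|^2\le\overline\pi(y)^2\prod_{z\in S}(1-\mu_z).$$

Corollary 5.2 and Jensen's inequality give

$$\mathbb E'\|\widetilde\pi_b-\overline\pi\|_1\le\eta+\prod_z(1-p\mu_z)^{1/2}\le\eta+e^{-p\mu/2}.$$

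On $\mathcal U$, we have $\|\pi_b-\widetilde\pi_b\|_1\le6\eta$. Thus $\mathbb E'[\mathbf 1_{\mathcal U}\varrho_x^2]\le14\eta+2e^{-p\mu/2}$. Combining this with $\varrho_x^2\le3\theta\varrho_x$ and Cauchy–Schwarz,

$$\mathbb E'[\mathbf 1_{\mathcal U}\varrho_x^2]\le C\theta\big(\sqrt\eta+e^{-p\mu/4}\big).\tag{6.2}$$

**Step 4: averaging.** By (6.1) and (6.2), the quantity in the lemma is at most

$$C\theta\Big(\sqrt\eta+\mathbb E\min\{\mu/V,\ e^{-p\mu/4}\}\Big).$$

The minimum never exceeds $4\log V/(pV)$, and $\sqrt\eta\le1/V$. This gives the first bound in $\omega$.

For the second, consider the variance of $H_x+h_x$ in the input state. It equals $\mu_x/2$ times the squared gap, so it is at most $8\nu^2\mu_x$. The coefficients of $H_x$ are independent and centered, with variance $1/12$. The variances of the three Pauli operators in a pure state sum to 2. So the expected variance is at least $1/6$, and $\mathbb E\mu_x\ge1/(48\nu^2)$. The $\mu_x$ are independent, and hence

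$$\mathbb Ee^{-p\mu/4}\le\prod_x\big(1-p\,\mathbb E\mu_x/8\big)\le e^{-pV/(400\nu^2)}.\qquad∎$$

### 6.2 The general bound

**Theorem 6.2.** *Assume (4.1), and suppose $\Lambda$ contains $N_{\rm box}\ge1$ disjoint translates of $[0,L]^d$.*

1. *Every noisy product protocol has $T\ge c\log(N_{\rm box}/\delta)/(\omega\varepsilon)$.*
2. *Every static protocol has $T\ge\sqrt V/(36\varepsilon)$.*

*Proof of 1.* In each box, place an independent copy of $H^0$, conditioned on $\mathcal U$. Choose a uniform site $x$ in each copy, and add $3\varepsilon Z_x$ there according to a fair bit. Reveal everything except the bits, and fix the list of experiments.

The conditioning at most doubles the expectation in Lemma 6.1. So the affinity $\mathrm{BC}$ of all the data from one box satisfies

$$\mathbb E\log(1/\mathrm{BC})\le\mathcal D:=2C\varepsilon T\omega.$$

By Jensen's inequality, that box's bit is guessed wrongly with probability at least $e^{-2\mathcal D}/4$. The boxes are independent, because the inputs, dynamics, noise and measurements all factorize. A successful protocol recovers every bit, so

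$$1-\delta\le\exp\big(-N_{\rm box}e^{-2\mathcal D}/4\big).$$

For $\delta\le1/10$, this gives $\mathcal D\ge\frac16\log(N_{\rm box}/\delta)$.

*Proof of 2.* We may assume $T\le\sqrt V/\varepsilon$. Use one box, with $b$ uniform in $\{0,1\}^V$. All mutual informations are conditioned on $H^0$ and the list of experiments. The protocol recovers $b$ with probability at least $0.9(1-\eta)$. By Fano's inequality, its data carry at least $V/3$ nats about $b$.

Call an experiment *short* if $t\le t_*:=1/(\varepsilon\sqrt V)$. Given the other bits, the short experiments together carry at most $\sum9\varepsilon^2t^2\le9\varepsilon^2t_*T$ nats about each $b_x$. The bits are independent, so these experiments carry at most $9\sqrt V\varepsilon T$ nats about $b$.

Each of the other experiments satisfies the hypothesis of Proposition 5.1. Let $y$ be its outcome. Let $\widetilde y$ have law $\widetilde\pi_b$ on $\mathcal G$ and law $\overline\pi$ otherwise. We can couple them so that $\Pr[y\ne\widetilde y]\le5\eta$.

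Relative entropy is at most the $\chi^2$ divergence. So Corollary 5.2 gives $I(b;\widetilde y)\le1+\eta^2$. Conditioning on whether $y=\widetilde y$ then gives

$$I(b;y)\le I(b;\widetilde y)+\log2+5\eta V\log2\le3.$$

There are at most $T/t_*=\sqrt V\varepsilon T$ such experiments. Outcomes are independent given $b$, so information is subadditive. Therefore $V/3\le12\sqrt V\varepsilon T$. ∎

### 6.3 Choice of parameters

Below, $L\le\ell-1$. Then $n\ge\ell^{2d}$ allows $N_{\rm box}\ge2^{-d}\sqrt n$, so $\log(N_{\rm box}/\delta)\ge c\log(n/\delta)$.

*Proof of Theorem 1.1.* Take $s=2\log V$, and let $L$ be the largest power of two below $c_1R$. For small $c_1$, condition (4.1) holds. Apply Theorem 6.2 with $\omega\le(\log V)/V$. ∎

*Proof of Theorem 1.2.* For part 1, we may assume $\nu\le\ell^{d/2}$. Take $s=\log^2\ell$, and let $L$ be the largest power of two below $c_1\ell/s$. Theorem 6.2 gives

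$$e^{-s/2}+e^{-pV/(400\nu^2)}\ge c\,\ell^{-a}.$$

The first term is negligible, so $\nu^2\ge c_aV/\log\ell$. Since $V\ge c\,\ell^d/(\log\ell)^{2d}$, the claim follows.

For part 2, take $s=\ell^{d/(d+1)}$, with $L$ chosen in the same way. Then $V\ge cs$, so $\omega\le2e^{-c_\nu s}$. ∎

## 7 A nearly matching protocol

We use the parallel experiment of [1, Section 7]. Fix an integer $K$, and choose defect sites at mutual distance at least $3(K+1)r_0$. A field along signed Pauli axes acts on the ball $B$ of radius $(K+1)r_0$ around each defect. Let $G$ be the total Hamiltonian and $\Psi$ the product input. The signal at a defect is the expectation of a one-qubit operator $O$ of norm 2. The index $\rho$ specifies the defect and its pattern of axes and signs.

For $\nu\ge CK\log^3K$, and for every pattern, [1] proves the following. Constants here may also depend on $q$ and $r_0$.

**(F1)** [1, Theorem 3.7 and the proofs of Lemma 7.4 and Theorem 7.5]. There are a Hermitian $\mathcal K$ and a unitary $Y=e^{A_{K-1}}\cdots e^{A_0}$ such that

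$$\|YGY^\dagger-\mathcal K\|\le C|B|(2/3)^K,\qquad\big|\langle\Psi|e^{i\mathcal Kt}Oe^{-i\mathcal Kt}|\Psi\rangle-e^{i(\nu+2F_\rho(\lambda))t}\big|\le Ct2^{-K}.$$

Each $A_j=\sum_QA_{j,Q}$ is anti-Hermitian, with terms supported on sets $Q$ that meet $B$. With $1/\kappa_j=O(1+\log(j+1))$,

$$a_j:=\max_x\sum_{Q\ni x}e^{\kappa_j|Q|}\|A_{j,Q}\|\le C(2/3)^j/\nu.$$

**(F2)** [1, Lemmas 5.1, 6.1 and 6.3]. The known map $F$ is bounded, and $F(\lambda')=X\lambda'+\mathcal R(\lambda')$ with $\|D\mathcal R\|_{\infty\to\infty}\le C/\nu$, on $\|\lambda'-\lambda\|_\infty\le1$. The entry $X_{\rho a}$ vanishes unless $P_a$ acts on the defect and matches the axes. In that case it is minus the product of the signs on the support of $P_a$.

**(F3)** [1, Lemma 4.2 and the proof of Theorem 7.6]. Suppose a signal is within $1/(2\sqrt8)$ of a pure tone for $t\le C/\varepsilon$, with frequency in a known interval of bounded length. Then non-adaptive experiments of total time $O(\log(1/\delta')/\varepsilon)$ estimate the frequency to within $\varepsilon$, with failure probability $\delta'$.

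*Proof of Theorem 1.3.*

**The signal.** We bound the action of $Y$ on $\Psi$, in place of the operator norm of $Y-I$. In a product state, terms with disjoint supports are uncorrelated. Therefore

$$\|(A_j-\langle A_j\rangle)\Psi\|^2\le\sum_{Q\cap Q'\ne\varnothing}\|A_{j,Q}\|\,\|A_{j,Q'}\|\le a_j\sum_Q|Q|\,\|A_{j,Q}\|\le|B|a_j^2/\kappa_j.$$

Duhamel's formula bounds $\|e^{A_j}\Psi-e^{\langle A_j\rangle}\Psi\|$ by the square root of this quantity. Summing over $j$ shows that $Y\Psi$ is within $C\sqrt{|B|}/\nu$ of $\Psi$, up to a phase. Also,

$$\|YOY^\dagger-O\|\le\sum_j\|[A_j,O]\|\le C/\nu.$$

By (F1), the signal differs from the pure tone by at most

$$C\big(\sqrt{|B|}/\nu+|B|\,t\,(2/3)^K\big).$$

Take $K=\lceil C\ell\rceil$, so that $|B|=O(\ell^d)$. With the stated $\nu$, this error is at most $1/(4\sqrt8)$ for $t\le C/\varepsilon$. Readout noise adds at most $p<1/(4\sqrt8)$, so (F3) applies.

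**The patterns.** In place of random patterns, let each defect run through all signed axes within distance $r_0$, equally often. This takes $m_0=6^{(2r_0+1)^d}$ patterns. Distinct columns of $X$ are then orthogonal. The matrix $\Sigma=X^{\mathsf T}X/m_0$ is diagonal, with entries at least $3^{-q}$, and $\|X^{\mathsf T}/m_0\|_{\infty\to\infty}\le q$.

All sites are covered by $O(\ell^d)$ batches of defects. With $\delta'=\delta/(nm_0)$, the total time is $O(\ell^d\log(n/\delta)/\varepsilon)$. This yields data $y$ with $\|y-F(\lambda)\|_\infty\le\varepsilon/(4q3^q)$.

**The reconstruction.** Starting from $\lambda'=0$, iterate

$$\lambda'\mapsto\Sigma^{-1}X^{\mathsf T}\big(y-\mathcal R(\lambda')\big)/m_0.$$

By (F2), an error $e\le1$ in $\ell^\infty$ becomes at most $\varepsilon/4+Ce/\nu\le\varepsilon/4+e/2$. After $O(\ell)$ steps it is below $\varepsilon$. This step needs only a constant field, which removes the condition $\nu\ge C|B|$ from the optimization in [1]. ∎

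## A Proof of the level-spacing estimate (Section 3)

Fix all coefficients except the coefficient $z$ of one Pauli operator $P$. The eigenvalues of $G$ form $2^w$ real-analytic branches $E_i(z)$ [13]. Outside a finite set of $z$, every unit eigenvector on branch $i$ has $\langle P\rangle=E_i'(z)$. Put $f_{ij}=E_i-E_j$. It suffices to bound the measure of the set where some pair has $|f_{ij}|\le\gamma$ and $|f_{ij}'|\ge1$.

The function

$$\prod_{i,j}\big(f_{ij}(z)-v\big)=\det(G\otimes I-I\otimes G-v)$$

is a polynomial in $z$ of degree at most $4^w$. It is nonzero for all but finitely many $v$. For such $v$, the equations $f_{ij}(z)=v$ have at most $4^w$ solutions in total. Changing variables gives

$$\sum_{i,j}\int\mathbf 1\big[|f_{ij}|\le\gamma\big]\,|f_{ij}'|\,dz\le2\gamma4^w.$$

A union bound over the $3w$ choices of $P$ proves Lemma 3.3. ∎

## B Proof of the chain diagonalization (Section 4)

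We show by induction that each level-$k$ block is $\xi_k$-generic, for a sequence $\xi_k\le1$ defined below.

**Single sites.** The gap is almost surely positive, and at most $4\nu$. Eigenprojections witness (G1) and (G3). The probe $X=X'=|0\rangle\langle1|+|1\rangle\langle0|$ has second derivative of modulus $2/\text{gap}$, which gives (G2). So we can take $\xi_0=1/(2\nu)$.

**Merging two halves.** Consider a block of $w=2^k$ sites whose halves have been treated. Within this step, abbreviate $\gamma=\gamma_k$, $r=r_k$ and $\xi=\xi_{k-1}$.

By induction, each eigenvector of the two uncoupled halves is within $\eta$ of its label $|\sigma\rangle$. Two distinct labels have antipodal Bloch vectors at some site. Some Pauli expectation therefore differs between the eigenvectors by at least $2/\sqrt3-4\eta\ge1$. By Lemma 3.3, all uncoupled eigenvalues are $\gamma$-separated, except with probability $6w4^w\gamma$.

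Now add the middle bond $g_kW_e$. By Lemma 3.1, the spectrum stays simple, and each eigenvector moves by at most $2\gamma^{r-1}$. Using the Frobenius norm, the change of basis is within $2^{w/2+1}\gamma^{r-1}\le\gamma$ of the identity. There are fewer than $V$ merges in $\mathcal T$, so these errors sum to at most $Ve^{-10s}\le\eta$.

**A nonzero Taylor coefficient.** The block has at most $3\cdot16^w$ requirements in (G1)–(G3). For each one, we choose probes using only the uncoupled halves. The quantity to be bounded is then a function $f(W)$ of the middle bond. We claim that the probes can be chosen so that

$$|f(0)|\ge\xi^2\quad\text{or}\quad|\partial_{A\otimes B}f(0)|\ge\xi^2,\tag{B.1}$$

where $A$ and $B$ are probes at the two ends of that bond. Indices 1 and 2 refer to the halves. The formulas below follow from (3.1).

- *(G1).* If $\sigma$ and $\tau$ differ on the half containing $y$, use that half's probe. Otherwise, say $y$ is in half 1 and $\sigma_1=\tau_1$. Then
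$$\partial_{A\otimes B}f(0)=\partial_X\partial_AE^1_{\sigma_1}\cdot\partial_B(E^2_{\sigma_2}-E^2_{\tau_2}).$$
Apply (G2) in half 1 and (G1) in half 2.

- *(G2).* If $y$ and $y'$ lie in one half, use its probes. Otherwise
$$\partial_{A\otimes B}f(0)=\partial_X\partial_AE^1_{\sigma_1}\cdot\partial_B\partial_{X'}E^2_{\sigma_2}.$$
Apply (G2) in both halves.

- *(G3).* If the quadruple is nontrivial on one half, use its probe. Otherwise $\sigma$ and $\tau$ differ on both halves, and $\{\sigma',\tau'\}=\{(\tau_1,\sigma_2),(\sigma_1,\tau_2)\}$. The probe $X=A\otimes B$ gives
$$f(0)=\partial_A(E^1_{\sigma_1}-E^1_{\tau_1})\cdot\partial_B(E^2_{\sigma_2}-E^2_{\tau_2}).$$
Apply (G1) in both halves.

**Anticoncentration.** By Lemma 3.1 and Cauchy's estimates, $f$ is analytic and bounded by $64/\gamma$ on the complex ball $\|W\|\le\gamma/8$. Let $f_N$ be its Taylor polynomial of degree $N$. For $\|W\|\le g_k=\gamma^r$,

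$$|f-f_N|\le(128/\gamma)(8\gamma^{r-1})^{N+1}\le\gamma^{(r-2)N}.$$

Bernstein's inequality states that $|P'(0)|\le N\sup_{[-1,1]}|P|$ for polynomials $P$ of degree at most $N$. With (B.1), it gives $\sup|f_N|\ge\gamma^r\xi^2/N$ over Hermitian $W$ with $\|W\|\le g_k$.

The bond $W_e$ is independent of the choice of probes. By Lemma 3.2 in dimension 16, except with probability $64\gamma$,

$$|f_N(g_kW_e)|\ge\gamma^{N+r}\xi^2/N\ge2\gamma^{2N+r}\xi^2.$$

Write $a=\log(1/\gamma)$ and $\Xi_k=\log(1/\xi_k)$. Choose $N=\lceil2+4\Xi_{k-1}/(ra)\rceil$. Since $r\ge8$, we have $(r-4)Na\ge ra+2\Xi_{k-1}$. The Taylor remainder is thus at most $\gamma^{2N+r}\xi^2$. So we may take $\xi_k=\gamma^{2N+r}\xi^2$, which satisfies

$$\Xi_k\le2(1+4/r_k)\,\Xi_{k-1}+20r_k(s+2^k).$$

Because $\sum_{k\le m}1/r_k=O(1)$, iterating gives

$$\Xi_m\le C2^m\Big(\log(2\nu)+\sum_{k\le m}2^{-k}r_k(s+2^k)\Big)\le CL\big(\log(2\nu)+s+m^2\big)=O(\mathcal S).$$

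Each merge fails with probability at most $(6w4^w+192\cdot16^w)\gamma_k\le e^{-10s}$. The total failure probability is at most $\eta/2$.

**Gaps across chains.** Eigenvectors of $G_0$ with distinct labels are distinguishable, as above. Apply Lemma 3.3 to each of the at most $V^{2k_*}$ unions of up to $2k_*$ chains. Each has at most $2k_*L$ sites. So part 3 holds with a threshold $e^{-O(\mathcal S)}$, except with probability $\eta/2$. Applying Lemma 3.3 to all of $\mathcal T$, with the threshold tending to zero, shows that the spectrum is almost surely simple. This proves Lemma 4.2. ∎

## C Proof of the design property (Section 5)

We work on $\mathcal G$.

**Step 1: polynomial eigenvalues.** Let $W$ be a sum of site and edge terms on $\mathcal T$. Each term changes the labels of at most two chains. Let $E_\sigma^{(i)}$ and $\psi_\sigma^{(i)}$ be the degree-$i$ Taylor terms of the eigenpair of $G_0+W$, normalized as in Lemma 3.1. They are determined by

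$$(G_0-E_\sigma)\psi_\sigma^{(i)}=-W\psi_\sigma^{(i-1)}+\sum_{j=1}^iE_\sigma^{(j)}\psi_\sigma^{(i-j)},\qquad\psi_\sigma^{(i)}\perp\psi_\sigma\quad(i\ge1).\tag{C.1}$$

By induction, $\psi_\sigma^{(i)}$ involves only labels that differ from $\sigma$ on at most $2i$ chains.

For $i\le k_*$, the recursion is therefore unchanged if we compress to the labels within $2k_*$ chains of $\sigma$. In that subspace, $E_\sigma$ has gap $\gamma$. Lemma 3.1 and Cauchy's estimates give

$$|E_\sigma^{(i)}|,\ \|\psi_\sigma^{(i)}\|\le(4\|W\|/\gamma)^i\qquad(1\le i\le k_*).$$

Define $\mathcal E_\sigma(W)=\sum_{i\le k_*}E_\sigma^{(i)}$. Its first two derivatives are bounded by $e^{O(\mathcal S)}$ for $\|W\|\le1$.

**Step 2: the propagator.** On $\mathcal U$, take $W=W_{\rm link}+U+Z^b$, so that $\|W\|\le2V\varepsilon^{\alpha_2}$. Define operators by

$$J\psi_\sigma=\sum_{i\le k_*}\psi_\sigma^{(i)},\qquad\mathcal E\psi_\sigma=\mathcal E_\sigma(W)\psi_\sigma.$$

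In the basis $\psi_\sigma$, both $J-I$ and $(G_0+W)J-J\mathcal E$ connect only labels that differ on at most $2k_*+2$ chains. They thus have $e^{O(\mathcal S)}$ nonzero entries in each row and column. By (C.1), the second matrix contains only terms of degree above $k_*$. Hence

$$\|J-I\|\le e^{O(\mathcal S)}\varepsilon^{\alpha_2},\qquad\|(G_0+W)J-J\mathcal E\|\le e^{O(\mathcal S)}\varepsilon^2.$$

Since $t\le1/(\eta\varepsilon)$, Duhamel's formula gives $\|e^{-it(G_0+W)}-e^{-it\mathcal E}\|\le\eta/2$.

Now define

$$\phi_\sigma^b=t\big[\mathcal E_\sigma(W_{\rm link})+\partial_{U+Z^b}\mathcal E_\sigma(W_{\rm link})\big].$$

On $\mathcal U$, this differs from $t\mathcal E_\sigma(W)$ by at most $te^{O(\mathcal S)}\varepsilon^{6/5}\le\eta/2$. Replacing the basis $\psi_\sigma$ by $|\sigma\rangle$ costs at most $2\eta$. This proves property 1.

Next, $\partial_{Z_x}\mathcal E_\sigma(W_{\rm link})$ is within $\eta$ of $\langle\psi_\sigma|Z_x|\psi_\sigma\rangle$. It is therefore within $3\eta$ of $\langle\sigma|Z_x|\sigma\rangle$. This proves property 2.

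**Step 3: the Gaussian average.** Fix $\sigma$ and $\tau$. For a nontrivial quadruple, put $\Delta=\mathcal E_\sigma+\mathcal E_\tau-\mathcal E_{\sigma'}-\mathcal E_{\tau'}$. Averaging its phase factor over the $u_a$ gives a number of modulus

$$\exp\Big(-\tfrac12t^2\varepsilon^{4/3}\sum_a\big(\partial_{P_a}\Delta(W_{\rm link})\big)^2\Big).$$

Call the quadruple *resolved* if some probe $X$ on $\mathcal T$ has $|\partial_X\Delta(W_{\rm link})|\ge\varepsilon^{1/20}$. The Pauli coefficients of a probe have squared sum at most one, and $\partial_I\Delta=0$. So for a resolved quadruple, the sum over $a$ is at least $\varepsilon^{1/10}$.

Since $t\ge\eta/\varepsilon$, the modulus is then at most $\exp(-\varepsilon^{-1/2}/2)$. There are at most $4^V$ pairs $(\sigma',\tau')$, so the resolved quadruples contribute at most $\eta^2/2$ in total. It remains to show that the expected number of unresolved quadruples is at most $\eta^2/2$.

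**Step 4: classifying quadruples.** If the quadruple is nontrivial on some chain, (G3) gives a probe with

$$|\partial_X\Delta(W_{\rm link})|\ge\xi-e^{O(\mathcal S)}\varepsilon^{\alpha_2}\ge\varepsilon^{1/20}.$$

Such a quadruple is always resolved. For every other quadruple, each chain $c$ has one of three types:

- *neutral*, if $\sigma_c=\tau_c$;
- *kept*, if it is not neutral and $(\sigma'_c,\tau'_c)=(\sigma_c,\tau_c)$;
- *swapped*, if it is not neutral and $(\sigma'_c,\tau'_c)=(\tau_c,\sigma_c)$.

Call $c$ *mixed* if $\mathcal T_c$ contains both a kept and a swapped chain. The root is mixed, because the quadruple is nontrivial. For $d=1$ this cannot happen, and the proof is complete.

**Step 5: each mixed chain gives a chance to resolve.** Set $\beta=(\eta^2/(8\cdot3^L))^d=e^{-O(\mathcal S)}$. Let $c$ be mixed, of rank $j$. Choose a shortest path of chains $c_0,\dots,c_k$ in $\mathcal T_c$ from a swapped chain to a kept one. Its interior chains are neutral, and $k\le2d-2$.

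Place a probe $A_i\otimes B_i$ on the link from $c_{i-1}$ to $c_i$. By repeated use of (3.1), the derivative of $\Delta$ at $W=0$, taken once along each of these $k$ probes, equals

$$\partial_{A_1}(E_\sigma^{c_0}-E_\tau^{c_0})\ \prod_{i=1}^{k-1}\partial_{B_i}\partial_{A_{i+1}}E_\sigma^{c_i}\ \cdot\ \partial_{B_k}(E_\sigma^{c_k}-E_\tau^{c_k}).$$

By (G1) and (G2), we can choose the probes, independently of the links, so that its modulus is at least $\xi^{k+1}$.

Let $X=A_1\otimes B_1$. Let $f_c$ be $\partial_X\Delta(W_{\rm link})$ with all links of rank above $j$ set to zero. This decouples $\mathcal T_c$ from the rest, and eigenvalues add over decoupled parts. So $f_c$ is a polynomial of degree at most $k_*$ in the link matrices $W_e$ of $\mathcal T_c$ alone.

Set $W_e=z_iA_i\otimes B_i$ on the $i$th link of the path, for $2\le i\le k$, and $W_e=0$ on all other links. The coefficient of $z_2\cdots z_k$ in $f_c$ has modulus at least $\xi^{k+1}\varepsilon^{(k-1)\alpha_j}$. Both the degree and the number of variables $z_i$ are bounded in terms of $d$. By equivalence of norms,

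$$\sup|f_c|\ge e^{-O(\mathcal S)}\varepsilon^{(2d-3)\alpha_j}.$$

Apply Lemma 3.2 on the product of the unit balls, which has dimension at most $16V$. Except with probability $\beta$,

$$|f_c|\ge\big(\beta/(64V)\big)^{k_*}\sup|f_c|\ge e^{-O(\mathcal S)}\varepsilon^{(2d-3)\alpha_j}.$$

Restoring the higher links changes the value by at most $e^{O(\mathcal S)}\varepsilon^{2d\alpha_j}$. The result is still at least $\varepsilon^{2d\alpha_j}\ge\varepsilon^{1/20}$, so the quadruple is resolved.

Distinct chains of equal rank have disjoint subtrees, so their exceptional events are independent. If a quadruple has $i$ mixed chains, at least $i/d$ of them share a rank. It is therefore unresolved with probability at most $\beta^{i/d}$.

**Step 6: counting.** The mixed chains form a subtree that contains the root. Traverse it in depth-first order. At each mixed chain, record whether it is swapped. For each of its $L$ children, also record one of three cases: the child is mixed, its subtree has no swapped chain, or its subtree has a swapped chain and no kept chain.

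Given $(\sigma,\tau)$, this record determines $(\sigma',\tau')$. So at most $(2\cdot3^L)^i$ quadruples have $i$ mixed chains. The expected number of unresolved quadruples is at most

$$\sum_{i\ge1}\big(2\cdot3^L\beta^{1/d}\big)^i=\sum_{i\ge1}(\eta^2/4)^i\le\eta^2/2.$$

This proves property 3, and completes the proof of Proposition 5.1. ∎
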